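# The Additive Approximation Threshold of Distribution-Aware Worker Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distribution-aware entity collection, a requester selects crowd workers whose pooled answers should follow a target distribution on $n$ attribute values. Fan et al. proved that minimizing the resulting Kullback-Leibler (KL) divergence is NP-hard. We determine how well it can be approximated. A deterministic polynomial-time algorithm has additive error at most $\ln\ln n+o(1)$, and, unless P = NP, error $\ln\ln n-\varepsilon$ is impossible for every $\varepsilon>0$. Under the same assumption, the algorithm is also optimal up to $o(1)$ when the optimum is promised to be bounded. The threshold is $\ln\ln n-\ln\ln\ln n-1$ when the target can be matched exactly, and $\ln\ln n+\ln(1-e^{-d})$ above a fixed promised bound $d>0$. Finally, suppose that every worker's answer distribution is at least $\gamma$ times the target, for a fixed $\gamma$. The threshold is then $\ln\ln\ln(1/\gamma)$, up to a term that vanishes as $\gamma\to0$.

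**Index Terms**—Crowdsourcing, worker selection, KL divergence, approximation algorithms, hardness of approximation

## 1 INTRODUCTION

Crowd workers are often asked to supply the entities that a database lacks, such as restaurants in a city. The requester may want these entities to be spread over an attribute, such as region, in prescribed proportions. Workers differ in what they know and in how often they answer, so the proportions obtained depend on who is asked.

Fan, Wei, Zhang, Yang and Du [1] formalized this as *optimal worker selection*: choose the workers whose pooled distribution minimizes the KL divergence from the target. Their main theorem [1, Theorem 2] proves NP-hardness by a reduction from Subset Sum. They also give an exact search algorithm and a local search heuristic, with no bound on the error of the latter.

Their reduction shows that it is hard to decide whether the optimum is zero. This excludes multiplicative approximation, so the natural measure is additive error. However, the reduction uses only two attribute values, and such instances can be solved to any inverse-polynomial additive error (Section 4.1). It therefore leaves open whether nearly optimal selection is possible in general.

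We answer this question with upper and lower bounds that differ by a vanishing additive term. Our contributions are as follows.

1. We prove that additive error $\ln\ln n-\varepsilon$ is unattainable in polynomial time unless P = NP. This holds even for a uniform target, workers who always answer, and probabilities with polynomially bounded denominators. We also give a lower bound for every bounded promise on the optimum (see Section 3).
2. We give one deterministic algorithm that matches all these bounds up to $o(1)$ as $n\to\infty$, for arbitrary targets and workers (see Section 4).
3. For smoothed worker models, we obtain an error bound independent of $n$. It is asymptotically tight for small fixed smoothing levels unless P = NP (see Section 5).

## 2 OVERVIEW

We define the problem in Section 2.1 and the threshold function in Section 2.2. Logarithms are natural unless a base is shown, and all input numbers are rational.

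### 2.1 Optimal Worker Selection

Let $\Omega=\{1,\dots,n\}$ be the attribute values and $\Psi=(\psi_i)$ the target distribution. Worker $j\in W=\{1,\dots,m\}$ submits value $i$ with probability $p_i^j$. Her *activity* is $c_j=\sum_i p_i^j\in(0,1]$, and she submits nothing with probability $1-c_j$. For $X\subseteq W$, write
$$u_i(X)=\sum_{j\in X}p_i^j,\qquad c(X)=\sum_{j\in X}c_j .$$
The pooled distribution of a nonempty set $X$ is $\Phi^X=(u_i(X)/c(X))_{i\in\Omega}$. Let $P=\{i:\psi_i>0\}$.

**Definition 1 (Optimal Worker Selection [1]).** Find a nonempty $X\subseteq W$ minimizing
$$D(X)=D_{KL}(\Psi\|\Phi^X)=\sum_{i\in P}\psi_i\ln\frac{\psi_i\,c(X)}{u_i(X)} .$$

We denote the minimum by $\mathrm{OPT}$. We assume $u_i(W)>0$ for all $i\in P$, since otherwise every set has infinite divergence.

### 2.2 The Threshold Function

Let $\mathrm{kl}(a\|b)$ be the KL divergence between Bernoulli distributions with means $a$ and $b$, and let $h(a)\le\ln2$ be the binary entropy. We use joint convexity of KL divergence, the data processing inequality, Pinsker's inequality $\mathrm{kl}(a\|b)\ge2(a-b)^2$, and the elementary bound
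$$\mathrm{kl}(a\|b)\ge(1-a)\ln\frac1{1-b}-h(a).\tag{1}$$

**Definition 2 (Threshold Function).** For $\ell>0$ and $d\ge0$, let
$$\rho_\ell(d)=\max\{be^{-a\ell}:a,b\in[0,1],\ \mathrm{kl}(a\|b)\le d\}.$$
For $K>e$ and $\ell=\ln\ln K$, let $\Delta_K(d)=\ell+\ln\rho_\ell(d)$.

The maximum exists because $\mathrm{kl}$ is lower semicontinuous. Clearly $\rho_\ell(d)$ is at most 1, nondecreasing in $d$, and nonincreasing in $\ell$.

**Lemma 1.** *Let $\ell\ge1$.*

*(a) We have $\rho_\ell(0)=1/(e\ell)$. For fixed $d>0$, $\rho_\ell(d)\to1-e^{-d}$ as $\ell\to\infty$.*

*(b) For $0<t\le1$, $t\rho_{t\ell}(d)\le\rho_\ell(td)$.*

*(c) For $0<\zeta\le1$, $\rho_\ell(d+\zeta)\le\rho_\ell(d)+\zeta^{1/4}$.*

**Proof.** (a) If $d=0$ then $a=b$, and $ae^{-a\ell}$ is largest at $a=1/\ell$. If $d>0$, the pair $(0,1-e^{-d})$ is feasible. Maximizers therefore have $a\to0$ as $\ell\to\infty$. By lower semicontinuity, any limit point of their $b$ satisfies $\mathrm{kl}(0\|b)\le d$, that is, $b\le1-e^{-d}$.

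(b) Replace $(a,b)$ by $(ta,tb)$. Convexity gives $\mathrm{kl}(ta\|tb)\le t\,\mathrm{kl}(a\|b)$.

(c) If $d\ge\sqrt\zeta$, put $t=d/(d+\zeta)\ge1-\sqrt\zeta$. By (b), $t\rho_\ell(d+\zeta)\le\rho_\ell(d)$, so the increase is at most $\sqrt\zeta$. If $d<\sqrt\zeta$, Pinsker's inequality gives $b\le a+\zeta^{1/4}$ for every pair feasible at $d+\zeta$. Hence $\rho_\ell(d+\zeta)\le\rho_\ell(0)+\zeta^{1/4}$. ∎

Table 1 lists the resulting values.

**TABLE 1. Values of the threshold function**

| Bound on the optimum | $\Delta_n(d)$ |
|---|---|
| $d=0$ | $\ln\ln n-\ln\ln\ln n-1$ (for $n\ge16$) |
| fixed $d>0$ | $\ln\ln n+\ln(1-e^{-d})+o(1)$ |
| arbitrary $d$ | at most $\ln\ln n$ |

## 3 HARDNESS OF APPROXIMATE WORKER SELECTION

This section proves the following lower bound.

**Theorem 1.** *Let $\varepsilon>0$, and let $d=d(n)\ge0$ be any bounded function. Unless P = NP, no polynomial-time algorithm achieves either of the following guarantees for all large $n$:*

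*(i) it returns $X$ with $D(X)\le\mathrm{OPT}+\ln\ln n-\varepsilon$;*

*(ii) whenever $\mathrm{OPT}\le d$, it returns $X$ with $D(X)\le d+\Delta_n(d)-\varepsilon$.*

*This holds even if $\Psi$ is uniform, every $c_j$ equals 1, and every probability has denominator at most $n^2$.*

We reduce from Set Cover. An instance consists of a universe $U$ of size $N$, a family $\mathcal T$ of subsets, and an integer $k\le N$.

**Fact 1 (Feige [2], Moshkovitz [3], Dinur and Steurer [4]).** *For every $\delta>0$, it is NP-hard to distinguish the following cases. YES: $k$ members of $\mathcal T$ partition $U$. NO: every cover has at least $(1-\delta)k\ln N$ members.*

This is the gap produced by the reduction in [4, Section 6.2]. Its YES cover is a partition: the universe is a disjoint union of gadgets, and a satisfying labeling covers each gadget by the parts of one partition, using each part once.

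### 3.1 The Construction

Let $s=\max_{T\in\mathcal T}|T|$. We may assume $ks\ge N$, since this holds in the YES case. Given an integer $Q\ge2$ and $a,b\in\{1/Q,\dots,(Q-1)/Q\}$, we build an instance $I(a,b)$.

The target is uniform on $n=2Q^2ks$ values. Put $\beta=bQ$, and fix $A\subset\Omega$ with $|A|=an\ge2Qks$. Place $\beta$ disjoint copies of $U$ inside $A$. They occupy at most half of $A$, and we call the rest of $A$ *padding*. There are two kinds of workers, all of activity 1.

1. *Set workers.* There is one for each $T\in\mathcal T$ and each copy of $U$. She assigns probability $\beta k/|A|$ to every element of that copy of $T$. This uses at most $1/2$ of her probability, and she spreads the remainder evenly over the padding.
2. *Background workers.* There are $(Q-\beta)k$ of them, each uniform on $\Omega\setminus A$.

All denominators are at most $n^2$. Intuitively, finite divergence forces the selected set workers to cover every copy of $U$. A large cover then puts too much mass on $A$, because there are too few background workers to balance it.

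Define
$$G_\ell(a,b)=(1-a)\Big(\ell+\ln\frac b{1-b}\Big)-h(a)=\mathrm{kl}(a\|b)+\ln b+(1-a)\ell .\tag{2}$$

**Lemma 2.** *(a) In the YES case, $I(a,b)$ has $\mathrm{OPT}\le\mathrm{kl}(a\|b)$.*

*(b) Let $\Lambda>0$. If $X$ contains at least $\Lambda\beta k$ set workers, then $\Phi^X(\Omega\setminus A)\le(1-b)/(\Lambda b)$. Every distribution $\Phi$ satisfying this inequality has $D_{KL}(\Psi\|\Phi)\ge G_{\ln\Lambda}(a,b)$.*

**Proof.** (a) Select the partition in every copy, together with all background workers. Each copied element receives mass $\beta k/|A|$. The total mass on $A$ is $\beta k$, so each padding value receives the same amount. The pooled distribution is thus uniform on $A$ and on its complement, and gives $A$ probability $\beta k/(Qk)=b$. Its divergence is $\mathrm{kl}(a\|b)$.

(b) The probability outside $A$ is at most $(Q-\beta)k/(\Lambda\beta k)=(1-b)/(\Lambda b)$. Apply data processing to the partition $\{A,\Omega\setminus A\}$, and then use (1). ∎

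### 3.2 Choosing the Parameters

**Lemma 3.** *Fix $d_0$. Let $\ell=\ln\ln K$ be sufficiently large, $0\le d\le d_0$, and $Q\ge\ell^2$. There are $a,b\in\{1/Q,\dots,(Q-1)/Q\}$ with*
$$\mathrm{kl}(a\|b)\le d,\qquad G_\ell(a,b)\ge d+\Delta_K(d)-o(1),$$
*where $o(1)\to0$ as $K\to\infty$, uniformly in $d$ and $Q$.*

**Proof.** Let $(a_0,b_0)$ attain $\rho_\ell(d)\ge1/(e\ell)$. Then $b_0\ge1/(e\ell)$ and $a_0\le(1+\ln\ell)/\ell\le1/2$. By (1), $1-b_0\ge e^{-2d_0}/4$. Since $b_0<1$ cannot be increased, we have $a_0\le b_0$ and $\mathrm{kl}(a_0\|b_0)=d$. Thus $G_\ell(a_0,b_0)=d+\Delta_K(d)$.

Put $b=\lfloor Qb_0\rfloor/Q$ and $a=\min\{b,(\lfloor Qa_0\rfloor+1)/Q\}$. Both lie in the required set, and each coordinate moves by at most $1/Q$. Either $a=b$ or $a_0\le a\le b\le b_0$, so $\mathrm{kl}(a\|b)\le d$.

By the bounds on $b_0$, the product in the middle expression of (2) changes by $O(\ell/Q)=o(1)$. The term $h(a)$ changes by $o(1)$ by uniform continuity. ∎

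**Proof of Theorem 1.** Fix a rational $0<\delta\le\min\{\varepsilon/8,1/2\}$ and put $\Lambda=(1-\delta)\ln N$. By Fact 1 with $\delta/2$, it suffices to find a cover with fewer than $\Lambda k$ members in every YES instance with $N$ large.

After $\lceil k\ln(N/k)\rceil$ steps, the greedy algorithm leaves at most $k$ elements uncovered. It therefore finds a cover of size at most $k(\ln(N/k)+2)$, which is small enough if $k>e^2N^\delta$.

Otherwise take $Q=\lceil\log_2N\rceil$. Then $N\le n\le N^{1+2\delta}$. With $\ell=\ln\ln n$, we get $Q\ge\ell^2$ and
$$\ln\Lambda\ge\ell+\ln\frac{1-\delta}{1+2\delta}\ge\ell-4\delta\ge\ell-\varepsilon/2 .$$

Run the supposed algorithm on all $(Q-1)^2$ instances $I(a,b)$. We claim that some output satisfies $D(X)<G_{\ln\Lambda}(a,b)$.

- Under guarantee (i), take $a=1/Q$ and $b=1-1/Q$. Lemma 2(a) gives $D(X)\le\mathrm{kl}(a\|b)+\ell-\varepsilon$, whereas $G_{\ln\Lambda}(a,b)\ge\mathrm{kl}(a\|b)+\ell-\varepsilon/2-o(1)$.
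- Under guarantee (ii), take the pair from Lemma 3 with $K=n$. Then $\mathrm{OPT}\le d$, and $G_{\ln\Lambda}(a,b)\ge d+\Delta_n(d)-\varepsilon/2-o(1)$.

By Lemma 2(b), this output has fewer than $\Lambda\beta k$ set workers. Its divergence is finite, so it covers all $\beta$ copies of $U$. One copy is therefore covered by fewer than $\Lambda k$ members. ∎

## 4 A MATCHING ALGORITHM FOR WORKER SELECTION

This section shows that Theorem 1 is tight.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, on every instance with $n\ge3$, returns $X$ with*
$$D(X)\le\mathrm{OPT}+\ln(\ln n+2\ln\ln n+6)+\frac4{\ln n}.\tag{3}$$
*For all sufficiently large $n$, the same output satisfies*
$$D(X)\le\mathrm{OPT}+\Delta_n(\mathrm{OPT})+O\Big(\frac{\ln\ln\ln n}{\ln\ln n}\Big),\tag{4}$$
*with an absolute implied constant.*

We give a linear relaxation in Section 4.1, round it in Sections 4.2 and 4.3, and refine the analysis in Section 4.4. The parameter $K$ equals $n$ in this section. Only Lemma 6 uses this equality, and Section 5 will choose $K$ differently. Fix a rational $L$ with
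$$5\le L-\ln K-2\ln\ln K\le6,$$
and put $\xi=1/(5L)$. Algorithm 1 summarizes the steps, which are defined below.

> **Algorithm 1. ROUNDSELECT**
>
> **Input:** target $\Psi$; worker models $(p_i^j)$. **Output:** a worker set.
>
> 1. **for each** budget $B$ such that $\mathrm{LP}(B)$ is feasible **do**
> 2. &emsp;Solve $\mathrm{LP}(B)$, obtaining marginals $x_j$ and random sets $S_i$.
> 3. &emsp;Compute a floor $\sigma_i$ and a repair set $F_i$ for each $i\in P$.
> 4. &emsp;Round the probabilities $\min\{1,Lx_j\}$ to a set $R$ by conditional expectations.
> 5. &emsp;Form a candidate by adding to $R$ every $F_i$ with $\tilde u_i(R)<\sigma_i$.
> 6. **return** the best candidate, evaluating each divergence to within $\xi/2$.

### 4.1 A Linear Relaxation

The relaxation gives each attribute value its own distribution over worker sets, and requires these distributions to have the same marginals. It adapts the logarithmic configuration LP of Feng and Li [5]. We make its size polynomial by the standard device of rounding partial sums.

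Let $r=1+\xi/m$. Define $\tilde u_i(X)$ by scanning $j=1,\dots,m$ with a running value that starts at 0. When $j\in X$, add $p_i^j$ and round any positive result up to an integer power of $r$. Then
$$u_i(X)\le\tilde u_i(X)\le e^\xi u_i(X).\tag{5}$$
Positive running values lie between the smallest positive input probability and $em$. So there are polynomially many of them, each of polynomial bit length.

Let $\Gamma_i$ be the layered graph whose nodes are the reachable pairs (step, running value). Each nonfinal node has a *take* arc and a *skip* arc. Paths from the start to the last layer correspond bijectively to sets $X$, and the last node records $\tilde u_i(X)$.

*Remark.* For fixed $n$, the product of the graphs $\Gamma_i$, $i\in\Omega$, has size polynomial in the input and $1/\xi$, for any $\xi\in(0,1]$. By (5), sets reaching the same final node have divergences within $2\xi$. Keeping one set per node gives a fully polynomial additive approximation scheme for fixed $n$.

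A *budget* is an integer power of $1+\xi$ in $[\min_jc_j,(1+\xi)m]$. For a budget $B$, the program $\mathrm{LP}(B)$ has variables $x\in[0,1]^m$ and a unit flow in $\Gamma_i$ for each $i\in P$. Its constraints are:

1. $B/(1+\xi)\le\sum_jc_jx_j\le B$, and $x_j=0$ whenever $c_j>B$;
2. each flow runs from the start to final nodes of positive value;
3. in each flow, the take arcs of step $j$ carry a total of $x_j$.

Path decomposition turns flow $i$ into a random set $S_i$ of polynomial-size support, with $\Pr[j\in S_i]=x_j$ and $u_i(S_i)>0$. The program maximizes $\sum_{i\in P}\psi_i\,\mathbb E\log_r\tilde u_i(S_i)$. This is a linear function of the flows with rational coefficients.

For an optimal solution, define
$$\bar c=\sum_jc_jx_j,\qquad \bar d=\sum_{i\in P}\psi_i\,\mathbb E\ln\frac{\psi_i\bar c}{u_i(S_i)} .$$

**Lemma 4.** *For some budget, $\bar d\le\mathrm{OPT}+2\xi$.*

**Proof.** Let $X^*$ be optimal, and let $B$ be the smallest budget that is at least $c(X^*)$. The indicator vector and paths of $X^*$ are feasible. By (5),
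$$\sum_{i\in P}\psi_i\,\mathbb E\ln u_i(S_i)\ge\sum_{i\in P}\psi_i\ln u_i(X^*)-\xi .$$
Also $\ln\bar c\le\ln c(X^*)+\xi$. Together these give the claim. ∎

### 4.2 Randomized Rounding

Let $R$ contain each worker $j$ independently with probability $y_j=\min\{1,Lx_j\}$. Then $\mathbb E\,c(R)\le L\bar c$.

The logarithm of $u_i(S_i)$ may have a very large range, so we compare $u_i(R)$ with $u_i(S_i)$ at every quantile. For a positive random variable $Z$ with finite support, its *upper quantile function* is
$$\tau(q)=\max\{t:\Pr[Z\ge t]\ge q\},\qquad0<q\le1 .$$
It is nonincreasing and satisfies
$$\Pr[Z>\tau(q)]<q,\qquad q\tau(q)\le\mathbb EZ,\qquad\mathbb E\ln Z=\int_0^1\ln\tau(q)\,dq .$$

Let $\tau_i$ be the upper quantile function of $u_i(S_i)$. Define the *floor* $\sigma_i=\tau_i(1-4/L)$ and the variable $Z_i=\max\{u_i(R),\sigma_i\}$. Let $\tau_i'$ be the upper quantile function of $Z_i$.

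A sum $Y$ of independent $[0,1]$-valued variables has variance at most $\mathbb EY$. Cantelli's inequality therefore gives
$$\Pr[Y<\mathbb EY/2]\le\frac4{4+\mathbb EY}.\tag{6}$$

**Lemma 5.** *For every $i\in P$:*

*(a) $\Pr[u_i(R)<\sigma_i]\le(L-4)/(K\ln^2K)$;*

*(b) $\tau_i'(q)\ge\min\{1,Lq/2\}\,\tau_i(q)$ for all $q\in(0,1]$;*

*(c) $\mathbb E\ln Z_i\ge\mathbb E\ln u_i(S_i)-2/L$.*

**Proof.** Fix $q$. Put $\lambda=Lq$, $H=\{j:y_j=1\}$ and $\omega=\tau_i(q)-u_i(H)$. If $\omega\le0$, then $u_i(R)\ge\tau_i(q)$ surely, and the conclusions needed at this $q$ are immediate.

Otherwise put $v_j=\min\{1,p_i^j/\omega\}$ and $Y=\sum_{j\in R\setminus H}v_j$. Whenever $u_i(S_i)\ge\tau_i(q)$, we have $u_i(S_i\setminus H)\ge\omega$ and hence $\sum_{j\in S_i\setminus H}v_j\ge1$. Taking expectations gives $\sum_{j\notin H}x_jv_j\ge q$, so $\mathbb EY\ge\lambda$. Moreover,
$$u_i(R)\ge u_i(H)+\omega Y\ge\min\{1,Y\}\,\tau_i(q).\tag{7}$$

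(a) Take $q=1-4/L$, so that $\lambda=L-4\ge1$. By convexity, $\lambda^{-v}\le1-(1-1/\lambda)v$ on $[0,1]$. Hence
$$\Pr[Y<1]\le\mathbb E\lambda^{1-Y}\le\lambda e^{-(1-1/\lambda)\mathbb EY}\le\lambda e^{1-\lambda}=(L-4)e^{5-L}.$$
Now use (7) and the choice of $L$.

(b) If $q\ge1-4/L$, then $Z_i\ge\sigma_i\ge\tau_i(q)$. Otherwise $\lambda+4<L$. By (6) and (7), the event $u_i(R)\ge\min\{1,\lambda/2\}\tau_i(q)$ has probability at least $\lambda/(\lambda+4)\ge q$.

(c) Integrate the logarithm of (b), using $\int_0^{2/L}\ln(Lq/2)\,dq=-2/L$. ∎

We define the *gain* of the rounding as
$$g=\sum_{i\in P}\psi_i\big(\mathbb E\ln Z_i-\mathbb E\ln u_i(S_i)\big).$$
Lemma 5(c) gives $g\ge-2/L$.

### 4.3 Repair and Derandomization

Let $F_i$ be a set of least activity in the support of $S_i$ with $u_i(F_i)\ge\sigma_i$. Sets meeting this floor have total probability at least $1-4/L$, and $\mathbb E\,c(S_i)=\bar c$. Thus $c(F_i)\le L\bar c/(L-4)$.

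**Lemma 6.** *For $K=n$, one can find in deterministic polynomial time a nonempty $X$ with*
$$D(X)\le\bar d+\ln\Big(\frac{\mathbb E\,c(R)}{\bar c}+\frac L{\ln^2n}\Big)-g+2\xi .\tag{8}$$

**Proof.** Let $\chi_i$ indicate the event $\tilde u_i(R)<\sigma_i$. Let $X$ be the union of $R$ and all $F_i$ with $\chi_i=1$. Define
$$C=c(R)+\sum_{i\in P}\chi_ic(F_i),\qquad V=\sum_{i\in P}\psi_i\ln\frac{\max\{\tilde u_i(R),\sigma_i\}}{\psi_i}.$$
For every outcome, $c(X)\le C$ and $u_i(X)\ge e^{-\xi}\max\{\tilde u_i(R),\sigma_i\}>0$. Writing $\bar C=\mathbb EC$ and using $\ln z\le z-1$, we obtain
$$D(X)\le\ln\bar C+\big(C/\bar C-1\big)-V+\xi .\tag{9}$$

By (5) and Lemma 5(a), $\bar C\le\mathbb E\,c(R)+L\bar c/\ln^2n$. By (5),
$$\mathbb EV\ge\sum_{i\in P}\psi_i\,\mathbb E\ln(Z_i/\psi_i)=\ln\bar c-\bar d+g .$$
So the expectation of the right side of (9) is at most the right side of (8) minus $\xi$.

The quantity $C/\bar C-V$ is a linear function of the indicators of $R$, plus a sum of terms that each depend on a single $\tilde u_i(R)$. After fixing any of the indicators, we can compute the conditional law of $\tilde u_i(R)$ exactly by one forward pass through $\Gamma_i$.

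Replace each logarithm in $V$ by a rational within $\xi/2$. Then fix the indicators one at a time, never increasing the conditional expectation. The replacement costs at most $\xi$, which gives (8). ∎

### 4.4 A Refined Bound

Rounding can multiply the total activity by $L$. We now show that such growth usually raises the supply of the affected attribute values as well, which offsets part of the loss. Put
$$\ell=\ln\ln K,\qquad\eta=\ell^{-2},\qquad\ell'=(1-2\eta)\ln(\eta^2L/2).$$
For large $K$ we have $\eta^3L\ge4$, $0<\ell'\le\ell$ and $\ell'=\ell-O(\ln\ell)$.

**Lemma 7.** *For sufficiently large $K$, there are $a,b\in[0,1]$ such that*
$$\mathrm{kl}(a\|b)\le\bar d,\qquad\mathbb E\,c(R)\le(b+\eta)L\bar c,\qquad g\ge(a-\eta)\ell'-2/L .$$

**Proof.** Let $\theta_i=\tau_i(\eta)$. Call $i\in P$ *amplified* if
$$\sum_jy_j\min\{p_i^j,\theta_i\}\ge\eta^2L\theta_i ,$$
and let $J$ be the set of the other values in $P$.

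*Step 1: Amplified values.* Apply (6) to $Y=\sum_{j\in R}\min\{1,p_i^j/\theta_i\}$. It gives $u_i(R)\ge\eta^2L\theta_i/2$ with probability at least $1-4/(\eta^2L)\ge1-\eta$. Hence $\tau_i'(q)\ge(\eta^2L/2)\tau_i(q)$ for $q\in[\eta,1-\eta]$. Using Lemma 5(b) outside this interval and integrating, we get
$$\mathbb E\ln Z_i-\mathbb E\ln u_i(S_i)\ge\ell'-2/L .\tag{10}$$

*Step 2: The other values.* For $i\in J$, let $E_i$ be the event $u_i(S_i)\le\theta_i$. The sum $\sum_{j\in S_i}(p_i^j-\theta_i)^+$ vanishes on $E_i$ and never exceeds $u_i(S_i)$. Since $\eta\theta_i\le\mathbb E\,u_i(S_i)$,
$$\begin{aligned}\mathbb E\,u_i(R)&\le\eta^2L\theta_i+L\sum_jx_j(p_i^j-\theta_i)^+\\&\le(1+\eta)L\,\mathbb E\,u_i(S_i)-L\,\mathbb E[u_i(S_i)\mathbf 1_{E_i}].\end{aligned}\tag{11}$$

*Step 3: Data processing.* On pairs $(i,S)$ with $i\in P$, define
$$\pi(i,S)=\psi_i\Pr[S_i=S],\qquad\pi'(i,S)=\frac{u_i(S)}{\bar c}\Pr[S_i=S].$$
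Then $\pi$ is a probability distribution and $\pi'$ has mass at most 1. Put the missing mass of $\pi'$ on an extra point. By definition, $D_{KL}(\pi\|\pi')=\bar d$.

Let $1-a$ and $1-b$ be the masses that $\pi$ and $\pi'$ assign to $\{(i,S):i\in J,\ u_i(S)\le\theta_i\}$. That is,
$$1-a=\sum_{i\in J}\psi_i\Pr[E_i],\qquad(1-b)\bar c=\sum_{i\in J}\mathbb E[u_i(S_i)\mathbf 1_{E_i}].$$
Data processing gives $\mathrm{kl}(a\|b)\le\bar d$.

Sum (11) over $J$, and use $\mathbb E\,u_i(R)\le L\sum_jx_jp_i^j$ for $i\in\Omega\setminus J$. This yields
$$\mathbb E\,c(R)\le(1+\eta)L\bar c-(1-b)L\bar c=(b+\eta)L\bar c .$$

Finally, $\Pr[E_i]\ge1-\eta$ implies $1-a\ge\Psi(J)-\eta$. The amplified values thus have target mass at least $a-\eta$. The bound on $g$ follows from (10) and Lemma 5(c). ∎

**Proof of Theorem 2.** There are polynomially many budgets, and each is processed in polynomial time. The last line of Algorithm 1 loses at most $\xi$, so we compare with the candidate for the budget of Lemma 4.

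Substituting $\mathbb E\,c(R)\le L\bar c$ and $g\ge-2/L$ into (8) bounds the divergence of the output by
$$\mathrm{OPT}+\ln L+\frac1{\ln^2n}+\frac2L+5\xi .$$
Since $5\xi=1/L$ and $L\ge\ln n\ge1$, this proves (3).

For (4), substitute Lemma 7 into (8). For large $n$ we have $1/\ln^2n\le\eta$, $\eta\ell'\le1/\ell$ and $\ln L=\ell+O(1/\ell)$. Therefore
$$D(X)\le\mathrm{OPT}+\ell+\ln\big((b+2\eta)e^{-a\ell'}\big)+O(1/\ell).$$
By Definition 2 and Lemma 1(b) and (c),
$$(b+2\eta)e^{-a\ell'}\le\rho_{\ell'}(\mathrm{OPT}+2\xi)+2\eta\le\frac\ell{\ell'}\Big(\rho_\ell(\mathrm{OPT})+(2\xi)^{1/4}\Big)+2\eta .$$
Here $\rho_\ell(\mathrm{OPT})\ge1/(e\ell)$, both $\eta$ and $\xi^{1/4}$ are $O(\ell^{-2})$, and $\ell/\ell'=1+O(\ln\ell/\ell)$. The right side is thus $\rho_\ell(\mathrm{OPT})(1+O(\ln\ell/\ell))$, and (4) follows. ∎

## 5 SMOOTHED WORKER MODELS

The instances of Section 3 contain zero probabilities, which the smoothed estimators of [1] do not produce. This section measures how much smoothing helps.

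**Definition 3 (Smooth Instance).** An instance is *$\gamma$-smooth* if $p_i^j\ge\gamma\psi_ic_j$ for all $i$ and $j$.

**Theorem 3.** *Let $\gamma>0$ be rational, and put $K=\ln(1/\gamma)$ and $\ell=\ln\ln K$.*

*(i) Given $\gamma$ below an absolute constant and a $\gamma$-smooth instance, one can find in deterministic polynomial time a set $X$ with*
$$D(X)\le\mathrm{OPT}+\Delta_K(\mathrm{OPT})+O(\ln\ell/\ell).$$

*(ii) Fix $\varepsilon>0$ and $d\ge0$. For every sufficiently small fixed $\gamma$, it is NP-hard to distinguish $\gamma$-smooth instances with $\mathrm{OPT}\le d$ from those with $\mathrm{OPT}>d+\Delta_K(d)-\varepsilon$.*

Taking $d$ large and applying Lemma 1(a), the worst-case threshold for fixed $\gamma$ is $\ln\ln\ln(1/\gamma)\pm o(1)$ as $\gamma\to0$, unless P = NP.

**Example 1.** Laplace smoothing with pseudocount $\alpha$ and histories of length at most $t$ gives every value probability at least $\alpha/(t+\alpha(n+1))$. For fixed $\alpha>0$ and $t$ polynomial in $n$, part (i) gives additive error at most $\ln\ln\ln n+o(1)$.

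The lower bound uses the following extension of Feige's theorem on maximum coverage.

**Fact 2 (Ezra, Feldman and Schlesinger [6, Proposition 3.2]).** *Fix $M>1$ and $0<\zeta<1/e$. For set systems whose members all have size $N/k$, it is NP-hard to distinguish the following cases. YES: $k$ members cover, and hence partition, $U$. NO: for $t\le M$, any $tk$ members leave at least a fraction $e^{-t}-\zeta$ of $U$ uncovered.*

**Proof of Theorem 3.** (i) Run Section 4 with the present $K$, changing only the repair step. Workers with $x_j>0$ have $c_j\le B\le2\bar c$, and their total activity is at least $\bar c$. Adding them one at a time gives a set $F$ with $\bar c\le c(F)\le3\bar c$.

Take $X=R\cup F$, so that $u_i(X)\ge\gamma\psi_i\bar c$. Keep $\chi_i$ and $V$ from Lemma 6, and put $C=c(R)+3\bar c$. If $\chi_i=0$, then $u_i(X)\ge e^{-\xi}\max\{\tilde u_i(R),\sigma_i\}$ as before. If $\chi_i=1$, then
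$$\psi_i\ln\frac{\sigma_i}{u_i(X)}\le\psi_iK+\psi_i\ln\frac{\sigma_i}{\psi_i\bar c}\le\psi_iK+\frac{\sigma_i}{\bar c}.$$
So (9) holds after adding $\sum_{i\in P}\chi_i(\psi_iK'+\sigma_i/\bar c)$ to its right side, where $K'$ is a rational in $[K,K+1]$.

Since $(1-4/L)\sigma_i\le\mathbb E\,u_i(S_i)$, we have $\sum_i\sigma_i\le L\bar c/(L-4)$. By Lemma 5(a), the added term has expectation $O(1/\ln K)$. Each of its summands depends on a single $\tilde u_i(R)$, so the same derandomization gives
$$D(X)\le\bar d+\ln\big(\mathbb E\,c(R)/\bar c+3\big)-g+O(1/\ln K).$$
As $3\le\eta L$, the proof of (4) now applies with $K$ in place of $n$.

(ii) Fix $0<\delta\le\min\{\varepsilon/8,1/2\}$. Put $Q=\lceil\ln K\rceil$ and $\Lambda=(1-\delta)\ln K$, and take $(a,b)$ from Lemma 3. Apply Fact 2 with $M=\ln K$ and $\zeta=1/K$. Its NO bound then holds trivially for $t>M$ as well.

Build $I(a,b)$, which has $n=2Q^2N$, and replace each worker's distribution $p^j$ by $(1-\gamma)p^j+\gamma\Psi$. The result is $\gamma$-smooth, and every pooled distribution is mixed with $\Psi$ in the same way. In the YES case, convexity and Lemma 2(a) give $\mathrm{OPT}\le d$.

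In the NO case, first suppose that $X$ has fewer than $\Lambda\beta k$ set workers. By convexity of $e^{-t}$, they leave uncovered at least a fraction $e^{-\Lambda}-1/K\ge K^{\delta-1}/2$ of the $\beta N$ copied elements. The uncovered elements have target mass $w\ge K^{\delta-1}/(4Q^2)$ and pooled mass $\gamma w$. For large $K$,
$$D(X)\ge\mathrm{kl}(w\|\gamma w)\ge wK-\ln2\ge\frac{K^\delta}{4Q^2}-\ln2>d+\ell\ge d+\Delta_K(d).$$

Otherwise, Lemma 2(b) bounds the pooled mass outside $A$ by
$$\frac{1-b}{\Lambda b}+\gamma\le\frac{1-b}{\Lambda'b},\qquad\text{where }\Lambda'=\frac{\Lambda}{1+\gamma\Lambda Q}.$$
Since $\ln\Lambda'\ge\ell-2\delta-o(1)$, Lemmas 2(b) and 3 give
$$D(X)\ge d+\Delta_K(d)-2\delta-o(1)>d+\Delta_K(d)-\varepsilon .\qquad∎$$

## 6 RELATED WORK

The closest work is that of Fan et al. [1], who introduced the model and proved exact optimization hard. We know of no later additive approximation guarantee or additive hardness result for their problem.

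Similar objectives arise in calibrated recommendation. Steck [7] measures the calibration of a list by KL divergence and optimizes a submodular objective greedily. Kleinberg, Ryu and Tardos [8] prove multiplicative guarantees for overlap measures, such as one based on Hellinger distance. Those guarantees concern maximization objectives for ranked lists, whereas we bound the divergence itself for sets of any size and unequal activities. Bruno [9] proves strong NP-hardness and an additive guarantee for a different KL problem, in which one distribution is reduced to a lower dimension.

Our algorithm builds on several known ideas. The configuration LP with a logarithmic objective was used by Feng and Li [5] for weighted Nash social welfare. Fixing the large coordinates and truncating the others at the residual demand, as in Lemma 5, is the knapsack-cover argument of Carr et al. [10] and Kolliopoulos and Young [11]. Oversampling by $\ln n+O(\ln\ln n)$ and then repairing failures follows work on covering integer programs [12], [13]. The derandomization is the method of conditional expectations [14]. Covering programs have prescribed demands and a linear objective, and worker selection has neither. What we add is the comparison at all quantiles in Lemma 5 and the tradeoff between activity and gain in Lemma 7.

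Our lower bounds take their computational gaps from Set Cover and maximum coverage [2], [3], [4], [6]. The construction in Section 3 converts these gaps into divergence with a vanishing loss.

## 7 CONCLUSION

We determined the polynomial-time additive approximability of worker selection, assuming P ≠ NP. The threshold is $\ln\ln n\pm o(1)$ in general and $\Delta_n(d)\pm o(1)$ under a bounded promise $\mathrm{OPT}\le d$. One deterministic algorithm attains both. For a small fixed smoothing level $\gamma$, the same thresholds hold with $\ln(1/\gamma)$ in place of $n$. These results are asymptotic, and we have not evaluated the algorithm experimentally. We leave open a matching lower bound when $\gamma$ decreases polynomially with $n$.

## REFERENCES

[1] J. Fan, Z. Wei, D. Zhang, J. Yang, and X. Du, "Distribution-aware crowdsourced entity collection," *IEEE Trans. Knowl. Data Eng.*, 2019.

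[2] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[3] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating Set-Cover," *Theory Comput.*, vol. 11, pp. 221–235, 2015.

[4] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014. Section numbers refer to arXiv:1305.1979.

[5] Y. Feng and S. Li, "A note on approximating weighted Nash social welfare with additive valuations," in *Proc. ICALP*, 2024. arXiv:2404.15607.

[6] T. Ezra, M. Feldman, and M. Schlesinger, "On the (in)approximability of combinatorial contracts," in *Proc. ITCS*, 2024. Numbering refers to arXiv:2311.18425.

[7] H. Steck, "Calibrated recommendations," in *Proc. RecSys*, 2018.

[8] J. Kleinberg, E. Ryu, and É. Tardos, "Calibrated recommendations for users with decaying attention," arXiv:2302.03239, 2023.

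[9] R. Bruno, "Hardness and approximability of dimension reduction on the probability simplex," arXiv:2407.16352, 2024.

[10] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[11] S. G. Kolliopoulos and N. E. Young, "Approximation algorithms for covering/packing integer programs," *J. Comput. Syst. Sci.*, vol. 71, no. 4, 2005.

[12] A. Chen, D. G. Harris, and A. Srinivasan, "Partial resampling to approximate covering integer programs," in *Proc. SODA*, 2016. arXiv:1507.07402.

[13] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," in *Proc. SODA*, 2019. arXiv:1807.11538.

[14] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, pp. 130–143, 1988.
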